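# Segregation of the treatment arms under optimal kernel allocation

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel allocation chooses the two arms of an experiment so that their covariates are as alike as possible, as measured by a kernel. We ask what the resulting assignment looks like. One might expect the arms to be finely interleaved, as in matching. For the Gaussian and exponential kernels we prove the opposite. With $n$ subjects and normal covariates in any fixed dimension, the sample breaks into patches of $n^{1-o(1)}$ neighbouring subjects, nearly all of whom receive the same treatment. This holds for the pure strategy optimal design and for every assignment used by the mixed strategy optimal design. The cause is a single extreme subject, whom the rest of the sample cannot offset. Consequently, the worst-case variance over outcome functions of any fixed order of smoothness decays no faster than a power of $1/\log n$. A wrong bandwidth alone can make the estimation error exceed $n^{-\epsilon}$, for any given $\epsilon>0$. Slow convergence also occurs for many other covariate distributions, including some bounded ones.

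## 1. Introduction

The classical ways to balance an experiment are easy to picture. Pairwise matching places similar subjects in opposite arms (Greevy *et al.*, 2004). Rerandomization draws assignments at random and discards the poor ones (Morgan and Rubin, 2012). Designs defined by optimization, such as those of Kasy (2016) and Kallus (2018), are harder to picture. We know the criterion that they minimize, but little about the minimizer.

Kallus (2018) introduced kernel allocation, which minimizes the worst-case imbalance over the unit ball of a reproducing kernel Hilbert space (RKHS). Its pure strategy version optimizes over assignments, and its mixed strategy version over distributions of assignments. For universal kernels, such as the Gaussian, he proved consistency whether or not the conditional expectation of the outcome lies in the RKHS. He therefore recommended these kernels when misspecification is a concern, and listed the rate of the minimal imbalance in infinite dimensional spaces as a topic for future work.

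We ask an elementary question: *does kernel allocation give neighbouring subjects different treatments?* For the Gaussian and exponential kernels with normal covariates, it almost never does. The proportion of subjects who share a treatment with their nearest neighbour tends to 1. For outcome functions outside the RKHS, the design can be as imprecise as a cluster-randomized trial with of order $(\log n)^d$ clusters, where $d$ is the number of covariates.

Optimized designs are known to be fragile in a different sense. A single partition can have $n-1$ times the variance of complete randomization if the outcomes are tailored to that partition (Kallus, 2018, 2021). Here the subjects are sampled independently, the outcome function is smooth and is chosen before the sample is drawn, and mixed strategies fail as well. It is also known that a small Gaussian kernel discrepancy is *compatible* with a much larger Wasserstein distance (Vayer and Gribonval, 2023). We show that minimizing the discrepancy *forces* a large error on smooth functions. Randomized procedures that merely make the discrepancy small have strong guarantees (Dwivedi and Mackey, 2024; Harshaw *et al.*, 2024; Cytrynbaum, 2026). We know of no earlier description of the exact optimum, or of a lower bound showing that it converges more slowly than complete randomization for a fixed outcome function.

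The argument has two steps. First, an extreme subject creates an imbalance that no assignment can remove. Second, if the arms are intermingled in some region, then reassigning subjects there reduces the imbalance slightly. An optimal assignment therefore has no such region. The use of an extreme point goes back to Bernstein's work on equal-weight quadrature (see Gilboa and Peled, 2017). The second step is a discrete form of the bang-bang principle for moment problems (Krein and Nudelman, 1977). To make it exact for integer assignments we combine rounding at a vertex (Beck and Fiala, 1981) with a reserve of subjects that absorbs the rounding error, in the spirit of Rödl *et al.* (2006). The reserve rests on the density of random signed sums (Lueker, 1998), which we establish by a Fourier argument of the kind used by Kuperberg *et al.* (2017) and Hoberg and Rothvoss (2019). All proofs are in the supplement.

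## 2. The shape of an optimal assignment

There are two treatments and an even number $n$ of subjects. The covariates $X_1,\dots,X_n$ are independent and identically distributed with a density on $\mathbb R^d$, where $d\ge1$ is fixed. An assignment is an element of $\mathcal U=\{u\in\{-1,1\}^n:\sum_iu_i=0\}$. We write
$$S_u(f)=\sum_{i=1}^nu_if(X_i),$$
so that $2S_u(f)/n$ is the difference between the means of $f$ in the two arms.

Fix $\gamma>0$. Throughout, $\|\cdot\|$ is the RKHS norm of either the Gaussian kernel $\exp(-\gamma|x-x'|^2)$ or the exponential kernel $\exp(2\gamma x^{\mathsf T}x')$. Results hold for both kernels unless we say otherwise.

*Definition 1* (Kallus, 2018). The *pure strategy optimal design* (PSOD) is the uniform distribution on the minimizers of $\sup_{\|f\|\le1}S_u(f)^2$ over $\mathcal U$. A *mixed strategy optimal design* (MSOD) is a distribution $\sigma$ on $\mathcal U$, with $\sigma(u)=\sigma(-u)$, that minimizes $\sup_{\|f\|\le1}\sum_u\sigma(u)S_u(f)^2$. The two minima, multiplied by $4/n^2$, are denoted by $M^2_{\text{P-opt}}$ and $M^2_{\text{M-opt}}$.

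We call an assignment *optimal* if it has positive probability under the PSOD or under some MSOD. By an *optimal design* we mean the PSOD or any measurable choice of MSOD. Cubes are closed and parallel to the axes, and balls are centred at the origin. We let $\mathcal P_D$ be the real polynomials of total degree at most $D$, and put $\|q\|_Q=\sup_{x\in Q}|q(x)|$.

### 2.1. Extreme subjects and the minimal imbalance

Let $c_0=e^{-8\gamma-4}/(8\sqrt d)$.

*Definition 2.* For an integer $D$, let $\mathcal E_D$ be the event that

(a) $|X_i|\le c_0\sqrt D$ for every $i$, and

(b) some $f_0$ with $\|f_0\|\le1$ satisfies $|S_u(f_0)|>e^{-D}$ for every $u\in\mathcal U$.

On this event $M_{\text{P-opt}}\ge M_{\text{M-opt}}>2e^{-D}/n$. Our sharpest results concern normal covariates. For other distributions we use the following condition.

*Assumption 1.* There are integers $L=L_n$ with $\log n\le L\le n^{1/(40d+50)}$ such that, with probability tending to 1, every $|X_i|$ is at most $L$ and some $X_i$ is at distance at least $1/L$ from the convex hull of the others.

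The last requirement holds whenever the two largest values of one coordinate differ by at least $1/L$. Thus $L$ can be a power of $\log n$ for independent normal, exponential, gamma or logistic coordinates. The same is true for the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. For log-normal coordinates we can take $L=n^{o(1)}$.

*Theorem 1.*

(a) Suppose that $X_i\sim\mathcal N(0,I_d)$. For every $\epsilon>0$ there is a constant $a$ such that, with $D=\lceil a\log n\rceil$, we have $\mathbb P(\mathcal E_D)\ge1-\epsilon$ for all large $n$.

(b) Under assumption 1, $\mathbb P(\mathcal E_D)\to1$ for $D=L^5$.

With normal covariates, then, the minimal imbalance decays at most polynomially in $n$. In contrast, Kallus (2018), section 3.3, argued that it decays like $2^{-\Omega(n)}$ for finite dimensional spaces.

### 2.2. Separation by a polynomial

The next theorem is the central step. If the imbalance cannot be made smaller than $e^{-D}$, then within a cube an optimal assignment follows the sign of a polynomial of degree $D$.

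*Theorem 2.* There is $D_0=D_0(d,\gamma)$ with the following property. Let $D\ge\max(D_0,\log n)$ be an integer and put $m=D^{5d+9}$. Let $Q$ be a cube of side at least $1/D$ inside the ball of radius $c_0\sqrt D$. Suppose that the covariate density is at least $4m/\{n\operatorname{vol}(Q)\}$ on $Q$. Then on $\mathcal E_D$, apart from an event of probability at most $2e^{-D}$, every optimal $u$ admits $q\in\mathcal P_D$ with $\|q\|_Q=1$ and
$$\sum_{i:\ X_i\in Q,\ u_iq(X_i)<0}|q(X_i)|\le m+1. \tag{2.1}$$

For normal covariates the right-hand side is only a power of $\log n$, whereas a fixed cube holds of order $n$ subjects.

### 2.3. Segregation

*Definition 3.* Under a given assignment, a set is *$k$-pure* if one of the two arms has at most $k$ subjects in it. The *$N$-cells* of a cube are the $N^d$ cubes obtained by dividing each side into $N$ equal parts.

*Theorem 3.* Suppose that $X_i\sim\mathcal N(0,I_d)$. For every $\epsilon\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $N\ge C\log n$, and let $Q$ be any cube of side at least 1 inside the ball of radius $\sqrt{\log n}$. Then, with probability at least $1-\epsilon$, under every optimal assignment all but a fraction $\epsilon$ of the $N$-cells of $Q$ are $n^\epsilon$-pure.

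Take $Q$ fixed and $N=\lceil C\log n\rceil$. Each cell then holds of order $n/(\log n)^d$ subjects, and in most cells all but $n^\epsilon$ of them receive the same treatment.

*Corollary 1.* With standard normal covariates and an optimal design, the proportion of subjects who receive the same treatment as their nearest neighbour tends to 1 in probability.

On cubes of side of order $\sqrt{\log n}$, theorem 3 gives pure cells of side of order $1/\sqrt{\log n}$. For the Gaussian kernel this is the true scale, so the order of the condition $N\ge C\log n$ cannot be improved.

*Theorem 4.* Suppose that $X_i\sim\mathcal N(0,I_d)$ and that an optimal design for the Gaussian kernel is used. There is $\delta>0$ such that, for every $\epsilon>0$, the following holds for some $b>0$ and all large $n$. Any given cube with side at least $b/\sqrt{\log n}$ and centre in the ball of radius $\sqrt{\delta\log n}$ is $\sqrt n$-pure with probability at most $\epsilon$.

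#### 2.3.1. Aside: why mixed strategies do not help

Every assignment used by an MSOD is a best response to a least favourable prior on the unit ball of the RKHS. It is therefore itself the exact minimizer of a quadratic form, and the same argument applies to it. An MSOD randomizes among partitions, but each of these partitions is segregated.

## 3. Consequences for estimation

Let $\hat\tau$ be the difference in mean outcomes and let $f$ be the average of the conditional expectation functions of the two potential outcomes. By equation (2.2) of Kallus (2018), $\operatorname{var}(\hat\tau)$ is the sum of
$$V_n(f)=\mathbb E\big[\{2S_u(f)/n\}^2\big]$$
and terms of order $1/n$ that do not depend on the design. The expectation is over both the covariates and the assignment. Complete randomization has $V_n(f)=4\operatorname{var}\{f(X_1)\}/n$. In the rest of this section the design is optimal.

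### 3.1. Variance

Let $\mathcal C^s(Q)$ be the infinitely differentiable functions that vanish outside $Q$ and whose partial derivatives of orders $0,\dots,s$ are bounded by 1 in absolute value.

*Theorem 5.* Suppose that $X_i\sim\mathcal N(0,I_d)$. Let $Q=[-1,1]^d$ and let $s\ge0$ be an integer. There is $c>0$ such that, for all large $n$,
$$\sup_{f\in\mathcal C^s(Q)}V_n(f)\ge c\,(\log n)^{-2s-d}.$$
For the Gaussian kernel the supremum is also $O\{(\log n)^{-s}\}$.

The supremum is outside the expectation, so $f$ cannot depend on the realized covariates. Thus the model-free consistency of Gaussian kernel allocation (Kallus (2018), theorem 13) holds over these classes, for $s\ge1$, at a logarithmic rate and no faster.

### 3.2. A misspecified bandwidth

The PSOD is Bayes optimal when $f$ is a Gaussian process whose covariance is the design kernel (Kallus (2018), section 2.4.3). This optimality is very sensitive to the bandwidth.

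*Theorem 6.* Suppose that $X_i\sim\mathcal N(0,I_d)$. For every $\epsilon\in(0,1)$ there is $\lambda_0$ with the following property. Fix $\lambda\ge\lambda_0$, and draw $f$ from the centred Gaussian process with covariance $\exp(-\lambda|x-x'|^2)$, independently of the covariates and the assignment. Then, for all large $n$,
$$\mathbb P\{|2S_u(f)/n|\ge n^{-\epsilon}\}\ge1-\epsilon.$$

Here $f$ is a typical draw from a fixed prior on analytic functions. Under the same prior, the mean square of $2S_u(f)/n$ for complete randomization is at most $4/n$, whatever the value of $\lambda$.

### 3.3. Other covariate distributions

*Theorem 7.* Suppose that assumption 1 holds and that the covariate density is bounded away from 0 on a fixed cube $Q$. For every integer $s\ge0$ there is $c>0$ such that, for all large $n$,
$$\sup_{f\in\mathcal C^s(Q)}V_n(f)\ge c\,L^{-20(s+d)}.$$
If $L=n^{o(1)}$, then there is a single infinitely differentiable $f$, vanishing outside $Q$, such that $\limsup_n n^aV_n(f)=\infty$ for every $a>0$.

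## 4. Recommendations for practice

Universality of the kernel should not be taken as protection against misspecification. Once the imbalance is small, exact optimization buys further reductions by creating large imbalances in directions that the kernel barely registers.

Protection can instead be built into the design. Kallus (2021) proposed adding a multiple of the identity to the Gram matrix in the MSOD. The kernelized Gram–Schmidt walk includes such a term, and with a bounded kernel it has $V_n(f)=O(1/n)$ for every square integrable $f$ (Harshaw *et al.*, 2024; Cytrynbaum (2026), proposition 4.3). Our results show that some safeguard is needed even when the subjects are randomly sampled and the outcome function is smooth.

These results are asymptotic and concern exact optimizers. The constants in the proofs are large, and we make no claim about the sample size at which segregation becomes visible.

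## 5. Concluding remarks

The assignments that make two arms most alike under the Gaussian or exponential kernel can place those arms in nearly disjoint regions of the covariate space. We have traced this to the extremes of the sample and shown that it destroys root-$n$ convergence.

Three questions remain open. For a fixed cube, theorems 3 and 4 place the width of the patches between the orders $1/\log n$ and $1/\sqrt{\log n}$, and the exponents in theorem 5 do not match. Our results do not cover uniform covariates on a cube, as used in example 2 of Kallus (2018), because their extremes are too closely spaced for assumption 1. Finally, we do not know how close to optimal an assignment must be before it is forced to segregate.

# Supplement

Constants $c,C>0$ may change from line to line. They may depend on $d$, $\gamma$, the covariate distribution and the fixed parameters of the statement being proved, but never on $n$ or $D$.

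## A. Auxiliary results

### A.1. Kernels

The functions $(2\gamma)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the exponential RKHS. Multiplication by $e^{-\gamma|x|^2}$ maps this space isometrically onto the Gaussian RKHS (Steinwart *et al.*, 2006). The squared Gaussian norm of $g$ is a constant times $\int|\hat g(\omega)|^2e^{|\omega|^2/(4\gamma)}\,d\omega$, where $\hat g$ is the Fourier transform, so this norm is translation invariant. Expansion in the basis gives the first two of the following facts.

**(K1)** If $\|f\|\le1$, then $f$ extends to an entire function on $\mathbb C^d$ with $|f(z)|\le e^{2\gamma|z|^2}$.

**(K2)** For $w\in\mathbb C^d$, the real part of $e^{w^{\mathsf T}x}$ has exponential norm at most $e^{|w|^2/(4\gamma)}$. For $z\in\mathbb R^d$, the same bound holds for the Gaussian norm of the real part of $\exp\{-\gamma|x-z|^2+w^{\mathsf T}(x-z)\}$.

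**(K3)** An optimal design for the Gaussian kernel has $V_n(g)\le4\|g\|^2/n$.

To see (K3), let $\phi$ be the feature map, which has norm 1, and fix $u\in\mathcal U$. Then $\sup_{\|f\|\le1}S_u(f)^2=\|\sum_iu_i\{\phi(X_i)-\mathbb E\phi(X_1)\}\|^2$ has expectation at most $n$. This quantity bounds both minima in definition 1.

### A.2. Polynomials

We use three published results.

**(P1)** (Markov and Bernstein; see Borwein and Erdélyi, 1995.) Let $p$ be a univariate polynomial of degree at most $D$, with complex coefficients allowed and with $|p|\le1$ on $[-1,1]$. Then $|p'|\le D^2$ on $[-1,1]$. Also $|p(\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^D$ on $\mathbb C$, taking the branch of larger modulus. In particular, $|p(\zeta)|\le(2|\zeta|)^D$ for real $|\zeta|\ge1$, and $|p(\zeta)|\le e^{CD\sqrt\rho}$ within distance $\rho\le2$ of $[-1,1]$.

**(P2)** (Cartan's estimate; Levin (1996), lecture 11.) For every $\eta\in(0,1)$ there is $H(\eta)$ with the following property. If $F$ is analytic on $|\zeta|\le2e$ and $|F(0)|=1$, then
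$$\log|F(\zeta)|\ge-H(\eta)\log\max_{|\zeta'|=2e}|F(\zeta')|$$
for all $|\zeta|\le1$ outside a family of discs whose radii sum to at most $\eta$.

**(P3)** (Wongkew, 1993.) The points of the unit ball within distance $\rho$ of the real zero set of a non-zero polynomial of degree $k$ have volume at most $C\sum_{j=1}^d(k\rho)^j$. Hence, for $N\ge D$, the zero set of a non-zero element of $\mathcal P_{2D}$ meets at most $CDN^{d-1}$ of the $N$-cells of a cube.

The first lemma supplies the reserve.

*Lemma 1.* Let $r=\dim\mathcal P_D$ and $m=D^{5d+9}$, and let $\xi_1,\dots,\xi_{2m}$ be independent and uniform on a cube $Q$. If $D$ is large enough in terms of $d$, then the following holds with probability at least $1-e^{-D}$. For every linear functional $y$ on $\mathcal P_D$ with $y(1)=0$ and $|y(q)|\le2r\|q\|_Q$, there are signs $a_1,\dots,a_{2m}$ that sum to 0 and satisfy
$$\Big|\sum_{k=1}^{2m}a_kq(\xi_k)-y(q)\Big|\le e^{-D^2}\|q\|_Q\qquad\text{for all }q\in\mathcal P_D.$$

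*Proof.* By affine invariance take $Q=[0,1]^d$. Put $[q]=\max_j\|\partial_jq\|_Q$, so that $[q]\le2D^2\|q\|_Q$ by (P1). On $\mathcal P^0=\{q\in\mathcal P_D:q(0)=0\}$ this is a norm, and $\|q\|_Q\le d[q]$. Let $v_k(q)=q(\xi_{2k-1})-q(\xi_{2k})$ for $k\le m$. Since $r\le(D+1)^d$, for large $D$ we have
$$|v_k(q)|\le d[q],\qquad |y(q)|\le D^{d+1}[q]\qquad(q\in\mathcal P^0). \tag{A.1}$$

We first show that
$$\mathbb E|\cos v_k(q)|\le1-cD^{-4d-6}\qquad\text{whenever }[q]>D^{-d-1}. \tag{A.2}$$
Choose $j$ and a point at which $|\partial_jq|=[q]$. Take a subcube of side $\rho=1/(4dD^2)$ that contains this point. By (P1) applied to $\partial_jq$, we have $[q]/2\le|\partial_jq|\le[q]$ on the subcube. Along each of its segments in direction $j$, the polynomial $q$ is therefore monotone and covers an interval of length at least $[q]\rho/2$.

The integral of $\sin^2$ over any interval of length $l$ is at least $(l-|\sin l|)/2\ge l\min(1,l^2)/14$. A change of variables on each segment gives, for every real $\theta$,
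$$\int_Q\sin^2\{q(x)-\theta\}\,dx\ge\frac{\rho^d}{28}\min\Big(1,\frac{[q]^2\rho^2}{4}\Big)\ge cD^{-4d-6}.$$
Conditioning on $\xi_{2k}$ and using $|\cos x|\le1-\tfrac12\sin^2x$ proves (A.2).

By John's theorem there is a Euclidean norm $|\cdot|_0$ on $\mathcal P^0$ with $|q|_0\le[q]\le\sqrt r\,|q|_0$. Let $|\cdot|_*$ be its dual. Put $\eta=e^{-2D^2}$, and let $G\in\mathcal P^0$ have independent $\mathcal N(0,\eta^{-2})$ coordinates in an orthonormal basis. The Gaussian characteristic function gives
$$2^{-m}\sum_{b\in\{-1,1\}^m}\exp\Big(-\frac{|\sum_kb_kv_k-y|_*^2}{2\eta^2}\Big)=\mathbb E_G\Big[\cos y(G)\prod_{k=1}^m\cos v_k(G)\Big]. \tag{A.3}$$

When $[G]\le D^{-d-1}$, inequality (A.1) shows that every cosine on the right is positive and that $\cos y(G)\ge1/2$. On the smaller set $[G]\le1/(d\sqrt m)$, we also have $\prod_k\cos v_k(G)\ge1-\sum_kv_k(G)^2/2\ge1/2$. This smaller set contains the event that every coordinate of $G$ is at most $1/(dr\sqrt m)$ in absolute value. Its probability is therefore at least
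$$\{\eta/(3dr\sqrt m)\}^r\ge\beta:=e^{-3rD^2}.$$
So the right-hand side of (A.3) is at least $\beta/4-\Xi$, where
$$\Xi=\mathbb E_G\Big[\mathbb I([G]>D^{-d-1})\prod_k|\cos v_k(G)|\Big].$$

The variable $\Xi$ does not depend on $y$. By (A.2) and independence, $\mathbb E\,\Xi\le\exp(-cD^{d+3})$. Since $rD^2=O(D^{d+2})$, Markov's inequality gives $\Xi\le\beta/8$ with probability at least $1-e^{-D}$.

On this event, for every admissible $y$, some exponential on the left of (A.3) is at least $\beta/8$. The corresponding $b$ has $|\sum_kb_kv_k-y|_*\le\eta\sqrt{2\log(8/\beta)}$. Applying this to $q-q(0)$ gives, for all $q\in\mathcal P_D$,
$$\Big|\sum_kb_kv_k(q)-y(q)\Big|\le2D^2\eta\sqrt{2\log(8/\beta)}\,\|q\|_Q\le e^{-D^2}\|q\|_Q.$$
Take $a_{2k-1}=b_k$ and $a_{2k}=-b_k$. □

*Lemma 2.* For all $\epsilon\in(0,1)$ and $\kappa>0$ there is an integer $J=J(d,\epsilon,\kappa)$ with the following property. If $D\ge1$ and $q\in\mathcal P_D$ has $\|q\|_Q=1$, then in some $J$-cell of $Q$ the inequality $|q|\ge e^{-\kappa D}$ holds on all but a fraction $\epsilon$ of the volume.

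*Proof.* Take $Q=[-1,1]^d$ and $J\ge6$. Let $|q(x^*)|=1$ with $x^*\in Q$, and let $Q'$ be a $J$-cell that contains $x^*$. For $x\in\partial Q'$ put $F(\zeta)=q\{x^*+\zeta(x-x^*)\}$. When $|\zeta|\le2e$, each coordinate of the argument is within $4e/J$ of $[-1,1]$. Applying (P1) in one variable at a time gives $|F(\zeta)|\le\exp(CD/\sqrt J)$.

Now use (P2) with $\eta=\epsilon/(2d)$, and choose $J$ so that $CH(\eta)/\sqrt J\le\kappa$. Then $|F|\ge e^{-\kappa D}$ on $[0,1]$ outside a set of length at most $\epsilon/d$. A uniform point of the convex set $Q'$ can be written as $x^*+\zeta(x-x^*)$, where $x\in\partial Q'$ is random and $\zeta\in[0,1]$ is independent of $x$. The density of $\zeta$ is $d\cdot\zeta^{d-1}\le d$, and the claim follows. □

### A.3. From pure cells to imbalance

Write $\|\cdot\|_\lambda$ for the RKHS norm of the kernel $\exp(-\lambda|x-x'|^2)$.

*Lemma 3.* Suppose that $X_i\sim\mathcal N(0,I_d)$. For every $\epsilon>0$ there is $\Lambda=\Lambda(d,\epsilon)$ such that the following holds for any fixed $\delta\in(0,1/4]$, $b>0$ and $\lambda>0$, and all large $n$. Let $Q'$ be a cube with side at least $b/\sqrt{\log n}$ and centre $z$, where $|z|^2\le\delta\log n$. There is a non-random $g$ with $\|g\|_\lambda\le1$ such that, with probability at least $1-\epsilon$, every $u\in\mathcal U$ under which $Q'$ is $\sqrt n$-pure satisfies
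$$|S_u(g)|\ge n^{\,1-\delta-(\delta+d\Lambda^2/b^2)/(4\lambda)}.$$

*Proof.* Subsets of pure sets are pure, so we may assume that the side is $h=b/\sqrt{\log n}$. Let $k(y)=\prod_j\{\sin(y_j/2)/(y_j/2)\}^2$. This function is non-negative and integrable, and it is the characteristic function of a probability distribution on $[-1,1]^d$. Define
$$g_0(z+y)=\exp(-\lambda|y|^2+z^{\mathsf T}y)\,k(\Lambda y/h).$$
It is an average of the functions in (K2) with $w=z+\mathrm i\Lambda\omega/h$ and $\omega\in[-1,1]^d$. Hence $\|g_0\|_\lambda\le n^{(\delta+d\Lambda^2/b^2)/(4\lambda)}$.

If $p$ is the standard normal density on $\mathbb R^d$, then
$$g_0(z+y)\,p(z+y)=p(z)\,e^{-(\lambda+1/2)|y|^2}k(\Lambda y/h).$$
Let $T_{\rm in}$ and $T_{\rm out}$ be the sums of $g_0(X_i)$ over the subjects inside and outside $Q'$. Then
$$\mu:=\mathbb ET_{\rm in}=\{1-o(1)\}\,np(z)(h/\Lambda)^d\int_{[-\Lambda/2,\Lambda/2]^d}k\ \ge\ n^{1-\delta/2-o(1)}.$$
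Choose $\Lambda$ so that the integral of $k$ outside $[-\Lambda/2,\Lambda/2]^d$ is at most $\epsilon/16$ times the integral inside. For large $n$ we have $\mathbb ET_{\rm out}\le\epsilon\mu/8$, so $T_{\rm out}\le\mu/4$ with probability at least $1-\epsilon/2$.

On $Q'$ we have $0\le g_0\le e^{|z|\sqrt d\,h}\le C$. Chebyshev's inequality therefore gives $T_{\rm in}\ge3\mu/4$ with probability $1-o(1)$. On both events, purity implies
$$|S_u(g_0)|\ge T_{\rm in}-2C\sqrt n-T_{\rm out}\ge n^{1-\delta}.$$
Take $g=g_0/\|g_0\|_\lambda$. □

*Lemma 4.* Let the covariate density be bounded away from 0 on a fixed cube $Q$. Let $N$, $k$ and $\nu$ depend on $n$, with $N\to\infty$, $N^{2d}=o(n)$ and $kN^d=o(n)$. Suppose that, with probability at least $1/2$, at least $\nu$ of the $N$-cells of $Q$ are $k$-pure. Then, for all large $n$,
$$\sup_{f\in\mathcal C^s(Q)}V_n(f)\ge c\,\nu N^{-2s-2d}.$$

*Proof.* Fix a non-zero smooth $\chi$ with values in $[0,1]$ and support in $(0,1)^d$. Let $\chi_j$ be its copy translated and rescaled to cell $j$. The sum $\sum_i\chi_j(X_i)$ has mean at least $cnN^{-d}$ and variance at most its mean. By Chebyshev's inequality, all these sums are at least half their means with probability $1-O(N^{2d}/n)$.

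On that event, each $k$-pure cell has $|S_u(\chi_j)|\ge\sum_i\chi_j(X_i)-2k\ge cnN^{-d}$. Hence $\sum_jV_n(\chi_j)\ge c\nu N^{-2d}$.

For a small constant $c_1>0$, the function $c_1N^{-s}\sum_j\pm\chi_j$ lies in $\mathcal C^s(Q)$ for every choice of signs. The average of $V_n$ over these choices is $c_1^2N^{-2s}\sum_jV_n(\chi_j)$. □

## B. Proofs

*Proof of Theorem 1.* Suppose that a subject $k$ and a vector $w\in\mathbb R^d$ satisfy
$$\sum_{i\ne k}\exp\{w^{\mathsf T}(X_i-X_k)\}\le\tfrac12. \tag{B.1}$$
For the exponential kernel let $f(x)=\exp\{w^{\mathsf T}(x-X_k)\}$. For the Gaussian kernel multiply this by $\exp(-\gamma|x-X_k|^2)$. In both cases $f(X_k)=1$, and the other values $f(X_i)$ are positive and sum to at most $1/2$. So $|S_u(f)|\ge1/2$ for every $u$. By (K2), $f_0=f/\|f\|$ satisfies
$$|S_u(f_0)|\ge\tfrac12\exp\{-|w|^2/(4\gamma)-|w||X_k|\}\qquad\text{for all }u\in\mathcal U. \tag{B.2}$$

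For (a), let subject $k$ have the largest first coordinate, with value $z$. With probability tending to 1, we have $z\ge1$ and $\max_i|X_i|\le2\sqrt{\log n}$. Let $w$ point along the first axis, with length $T=\theta\sqrt{\log n}$ and $\theta>2$. Write $\varphi$ and $\Phi$ for the univariate normal density and distribution function. Given $z\in[1,2\sqrt{\log n}]$, the conditional expectation of the sum in (B.1) is
$$\frac{n-1}{\Phi(z)}\int_0^\infty e^{-Tx}\varphi(z-x)\,dx\le\frac{2n\varphi(z)}{T-z}\le\frac{8n\{1-\Phi(z)\}}{\theta-2}.$$
Here we used $\varphi(z-x)\le\varphi(z)e^{zx}$ and $\varphi(z)\le2z\{1-\Phi(z)\}$. Since $\mathbb E\{1-\Phi(z)\}=1/(n+1)$, condition (B.1) fails with probability at most $16/(\theta-2)+o(1)$.

Choose $\theta$ so that $16/(\theta-2)<\epsilon$. The bound in (B.2) is then at least a fixed negative power of $n$. Both parts of definition 2 follow once $a$ is large enough.

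For (b), assumption 1 gives, with probability tending to 1, a subject $k$ and a unit vector $v$ with $v^{\mathsf T}(X_k-X_i)\ge1/L$ for all $i\ne k$. Take $w=2L^2v$. Each term in (B.1) is at most $e^{-2L}\le n^{-2}$. The bound in (B.2) is at least $\exp(-CL^4)>\exp(-L^5)$ for large $n$. Finally, $L\le c_0L^{5/2}$ for large $n$. □

*Proof of Theorem 2.* Let $R=c_0\sqrt D$, and let $Q$ have centre $x_0$ and side $\ell$. Let $I=\{i:X_i\in Q\}$ and $r=\dim\mathcal P_D$.

*Step 1: the reserve.* The covariate distribution is a mixture in which the uniform distribution on $Q$ has weight $4m/n$. By Chernoff's bound, at least $2m$ subjects come from this component, except with probability $e^{-m/2}$. Let $A\subset I$ be the first $2m$ of them. Given the mixture labels, their covariates are independent and uniform on $Q$. So, apart from an event of probability at most $2e^{-D}$, the set $A$ exists and has the property in lemma 1. The rest of the proof is deterministic and assumes this property together with $\mathcal E_D$.

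*Step 2: an optimal assignment cannot be contracted.* Let $u$ be optimal and let $t\in(0,1)$. We claim that no $u'\in\mathcal U$ satisfies
$$\sup_{\|f\|\le1}|S_{u'}(f)-(1-t)S_u(f)|\le te^{-D}. \tag{B.3}$$
It suffices to find a seminorm $\Gamma$ on linear functionals, with $\Gamma(S)\le\sup_{\|f\|\le1}|S(f)|$, such that
$$\Gamma(S_u)=\min_{u'\in\mathcal U}\Gamma(S_{u'})>e^{-D}.$$
Indeed, (B.3) would then give $\Gamma(S_{u'})\le(1-t)\Gamma(S_u)+te^{-D}<\Gamma(S_u)$, a contradiction.

For the PSOD, take $\Gamma(S)=\sup_{\|f\|\le1}|S(f)|$ and use $f_0$ from definition 2.

For an MSOD $\sigma$, let $V$ be the minimum in definition 1. The function $f_0$ shows that $V>e^{-2D}$. The symmetry constraint does not affect $V$, because $S_{-u}=-S_u$. The vectors $(S_{u'}(f)^2)_{u'\in\mathcal U}$ with $\|f\|\le1$ form a compact set. The minimax theorem therefore gives a finitely supported distribution $\pi$ on the unit ball with $\min_{u'}\int S_{u'}(f)^2\,d\pi(f)=V$.

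Put $\Gamma(S)^2=\int S(f)^2\,d\pi(f)$. Every $\Gamma(S_{u'})^2$ is at least $V$, while $\sum_{u'}\sigma(u')\Gamma(S_{u'})^2\le V$. Hence $\Gamma(S_u)^2=V$ whenever $\sigma(u)>0$, which proves the claim.

*Step 3: a linear programming alternative.* Set $t=n^{-1}\{\ell/(8R)\}^D$. Apply (P1) on the line through $x_0$ and a point $x$ with $|x|\le R$. It gives $|q(x)|\le(8R/\ell)^D\|q\|_Q$ for $q\in\mathcal P_D$. Thus
$$t|S_u(q)|\le\|q\|_Q. \tag{B.4}$$
Consider the following system for $v\in[-1,1]^{I\setminus A}$:
$$\sum_{i\in I\setminus A}v_iq(X_i)=\sum_{i\in I}u_iq(X_i)-tS_u(q)\qquad\text{for all }q\in\mathcal P_D. \tag{B.5}$$
If it has no solution, the separating hyperplane theorem gives $q$ with $\|q\|_Q=1$ and
$$\sum_{i\in I\setminus A}|q(X_i)|<\sum_{i\in I}u_iq(X_i)-tS_u(q).$$
Together with (B.4) and $|A|=2m$, this yields $\sum_{i\in I}\{|q(X_i)|-u_iq(X_i)\}<2m+1$. The left-hand side is twice the sum in (2.1). So it remains to show that a solution of (B.5) would contradict step 2.

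*Step 4: rounding.* Suppose that (B.5) has a solution, and take a vertex $v$ of the solution polytope. It has $k\le r$ coordinates in $(-1,1)$. Setting $q=1$ gives $\sum_{I\setminus A}v_i=\sum_Iu_i$. This integer has the parity of $|I\setminus A|$, because $|A|$ is even. So the $k$ fractional coordinates sum to an integer in $[-k,k]$ with the parity of $k$, and we can replace them by signs with the same sum. Call the resulting sign vector $(u'_i)_{i\in I\setminus A}$.

The rounding error $y(q)=\sum_{I\setminus A}(v_i-u_i')q(X_i)$ has $y(1)=0$ and $|y(q)|\le2r\|q\|_Q$. Let $(u_i')_{i\in A}$ be the signs that lemma 1 provides for $y$, and put $u_i'=u_i$ for $i\notin I$. Then $u'\in\mathcal U$ and
$$|S_{u'}(q)-(1-t)S_u(q)|\le e^{-D^2}\|q\|_Q\qquad\text{for all }q\in\mathcal P_D. \tag{B.6}$$

*Step 5: from polynomials to the RKHS.* Let $\|f\|\le1$, and let $q$ be the Taylor polynomial of $f$ of degree $D$ at $x_0$. Suppose that $|x-x_0|\le\rho\le2R$. By (K1), the function $\zeta\mapsto f\{x_0+\zeta(x-x_0)\}$ is bounded by $e^{8\gamma D}$ on $|\zeta|\le\sqrt D/\rho$. Since $\rho/\sqrt D\le1/2$, Cauchy's estimates give
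$$|f(x)-q(x)|\le e^{8\gamma D}\sum_{j>D}(\rho/\sqrt D)^j\le(e^{8\gamma}\rho/\sqrt D)^D.$$
Take first $\rho=\sqrt d\,\ell$ and then $\rho=2R$. By the definitions of $c_0$ and $t$, we obtain $|f-q|\le nte^{-4D}$ on $Q$, and $|f-q|\le e^{-4D}$ on the ball of radius $R$. The assignments $u$ and $u'$ agree outside $Q$, and $n\le e^D$. Therefore
$$|S_{u'}(f-q)-S_u(f-q)|+t|S_u(f-q)|\le2n^2te^{-4D}+nte^{-4D}\le3te^{-2D}.$$

Next, $\|q\|_Q\le e^{2\gamma R^2}+1\le e^D$. Also $t\ge e^{-D}D^{-2D}$, because $\ell\ge1/D$ and $8R\le D$. For large $D$, the right-hand side of (B.6) is thus at most $te^{-2D}$. Adding the two bounds gives
$$|S_{u'}(f)-(1-t)S_u(f)|\le4te^{-2D}\le te^{-D}.$$
This is (B.3), which contradicts step 2. □

*Proof of Theorem 3.* Take $a$ from theorem 1, part (a), with $\epsilon/2$ in place of $\epsilon$. The events $\mathcal E_D$ increase with $D$, so we may assume that $a\ge c_0^{-2}$. Let $D=\lceil a\log n\rceil$, $m=D^{5d+9}$ and $\kappa=\epsilon/(2a)$. For large $n$,
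$$(m+1)e^{\kappa D}\le n^\epsilon. \tag{B.7}$$
Take $J=J(d,\epsilon/3,\kappa)$ from lemma 2, and choose $k$ with $(1-J^{-d})^k\le\epsilon/3$.

Call the $J$-cells of a cube its children, and consider $Q$ together with its descendants for $k$ generations. The number of these cubes does not depend on $n$. Each has side at least $J^{-k}$ and lies in the ball of radius $c_0\sqrt D$, and the density on it is at least $cn^{-1/2}$. So theorem 2 applies to each of them for large $n$. With probability at least $1-\epsilon$, its conclusion holds for all of them at once. Work on this event, and fix an optimal $u$.

Apply lemma 2 to the polynomial that theorem 2 gives for $Q$. Select the resulting child and attach that polynomial to it. Repeat this within every unselected child, using that child's own polynomial, and continue for $k$ generations. The selected cubes have disjoint interiors and cover all but a fraction $(1-J^{-d})^k\le\epsilon/3$ of $Q$.

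We discard three kinds of $N$-cell.

(i) Cells that meet the boundary of a selected cube, or the set $\{q^2=e^{-2\kappa D}\}$ for an attached polynomial $q$. The polynomial $q^2-e^{-2\kappa D}$ is non-zero, because $|q|$ attains the value 1. By (P3) there are at most $C'DN^{d-1}$ such cells, with $C'$ independent of $n$ and $Q$. This is a fraction at most $\epsilon/3$ when $N\ge C\log n$ and $C$ is large.

(ii) Cells disjoint from all selected cubes. These form a fraction at most $\epsilon/3$.

(iii) Cells inside a selected cube on which the attached polynomial has $|q|<e^{-\kappa D}$ throughout. By lemma 2 these form a fraction at most $\epsilon/3$.

Cells are connected. So each remaining cell lies in a selected cube, and on that cell the attached polynomial has constant sign and satisfies $|q|>e^{-\kappa D}$. By (2.1), at most $(m+1)e^{\kappa D}$ subjects in the cell have $u_i$ of the opposite sign. By (B.7), the cell is $n^\epsilon$-pure. □

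*Proof of Corollary 1.* Fix $\epsilon\in(0,1/2)$ and a cube $Q$ of side at least 1 with $\mathbb P(X_1\notin Q)<\epsilon$. Apply theorem 3 with $\epsilon/\operatorname{vol}(Q)$ in place of $\epsilon$, and with $N=\lceil C\log n\rceil$. The normal density is bounded by a constant less than 1. So, with probability tending to 1, at most $\epsilon n$ subjects lie outside $Q$, and the number in each cell is at most $n$ times its volume. With probability at least $1-\epsilon-o(1)$, all but $2\epsilon n$ subjects therefore lie in $\sqrt n$-pure cells.

Only $o(n)$ subjects belong to the smaller arm of such a cell. Among distinct points of $\mathbb R^d$, each is the nearest neighbour of at most $C$ others. So only $o(n)$ subjects have one of these as their nearest neighbour.

Finally, with probability tending to 1, every subject in $Q$ has a neighbour within distance $n^{-1/(2d)}$. The expected proportion of subjects this close to a cell boundary tends to 0. Hence, with probability at least $1-\epsilon-o(1)$, all but $2\epsilon n+o(n)$ subjects share both a cell and its majority treatment with their nearest neighbour. Since $\epsilon$ is arbitrary, the result follows. □

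*Proof of Theorem 4.* Choose $\delta>0$ with $\delta\{1+1/(4\gamma)\}\le1/8$. Take $\Lambda=\Lambda(d,\epsilon/2)$ from lemma 3, and choose $b$ with $d\Lambda^2/(4\gamma b^2)\le1/8$. Lemma 3 with $\lambda=\gamma$ gives a non-random $g$ with $\|g\|\le1$. Outside an event of probability at most $\epsilon/2$, purity of the cube implies $|S_u(g)|\ge n^{3/4}$. By (K3), $\mathbb ES_u(g)^2\le n$. So the cube is pure with probability at most $\epsilon/2+n^{-1/2}$. □

*Proof of Theorem 5.* For the lower bound, apply theorem 3 with $\epsilon=1/4$ and $N=\lceil C\log n\rceil$. Then apply lemma 4 with $k=n^{1/4}$ and $\nu=3N^d/4$.

For the upper bound, let $f\in\mathcal C^s(Q)$. Obtain $g$ by restricting the Fourier transform of $f$ to $|\omega|\le\Omega$, where $\Omega^2=2\gamma\log n$. Plancherel's identity gives $\int(f-g)^2\le C\Omega^{-2s}$. The Fourier expression for the norm gives $\|g\|^2\le Ce^{\Omega^2/(4\gamma)}=C\sqrt n$.

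By the Cauchy–Schwarz inequality, every design has $V_n(f-g)\le4\mathbb E[(f-g)(X_1)^2]$. Since the covariate density is bounded, (K3) now gives
$$V_n(f)\le2V_n(f-g)+2V_n(g)\le C(\log n)^{-s}+Cn^{-1/2}.\qquad\square$$

*Proof of Theorem 6.* Put $\delta=\epsilon/5$, and let $Q$ be the cube inscribed in the ball of radius $\sqrt{\delta\log n}$. Apply theorem 3 with $\delta$ in place of $\epsilon$, and with $N=\lceil C\log n\rceil$. The cells have side at least $b/\sqrt{\log n}$ for a constant $b>0$. The expected fraction of cells that are not $\sqrt n$-pure is at most $2\delta$. So some non-random cell is $\sqrt n$-pure with probability at least $1-2\delta$.

Apply lemma 3 to this cell with $\Lambda=\Lambda(d,\delta)$, and put $\lambda_0=(\delta+d\Lambda^2/b^2)/(4\delta)$. For fixed $\lambda\ge\lambda_0$ and large $n$, with probability at least $1-3\delta$,
$$\sum_{i,j}u_iu_j\,e^{-\lambda|X_i-X_j|^2}=\sup_{\|g\|_\lambda\le1}S_u(g)^2\ge n^{2-4\delta}.$$
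Given the covariates and the assignment, $S_u(f)$ is a centred normal variable whose variance is the left-hand side. On this event, the conditional probability that $|2S_u(f)/n|<n^{-5\delta}$ is at most $n^{-3\delta}$. The total failure probability is at most $3\delta+n^{-3\delta}$, which is less than $\epsilon$ for large $n$. □

*Proof of Theorem 7.* Let $D=L^5$, $m=L^{25d+45}$ and $N=4dD^2$. The upper bound on $L$ gives $mN^d=o(n)$ and $N^{2d}=o(n)$. By theorem 1, part (b), and theorem 2, with probability tending to 1 every optimal assignment has a polynomial $q$ that satisfies (2.1) on $Q$.

By (P1), $q$ varies by at most $2dD^2/N=1/2$ on each $N$-cell. On a cell where $|q|$ attains 1, it therefore has constant sign and $|q|\ge1/2$. By (2.1), this cell is $(2m+2)$-pure. Lemma 4 with $\nu=1$ gives the lower bound $cN^{-2s-2d}$, which is of order $L^{-20(s+d)}$.

Now suppose that $L=n^{o(1)}$. The infinitely differentiable functions that vanish outside $Q$ form a Fréchet space, on which each $V_n^{1/2}$ is a continuous seminorm. For positive integers $j$ and $k$, the set
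$$F_{jk}=\{f:\ \sup_n n^{1/j}V_n(f)\le k\}$$
is closed, convex and symmetric. If it had an interior point, it would contain a neighbourhood of 0, and hence a positive multiple of some $\mathcal C^s(Q)$. This contradicts the lower bound just proved. By Baire's theorem, some $f$ lies outside every $F_{jk}$. This $f$ has $\limsup_n n^aV_n(f)=\infty$ for every $a>0$. □
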